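\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{fact}[thm]{Fact}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{observation}[thm]{Observation}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof that Optimal Portfolios Are Hard to Find\\
in Two-player Zero-sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player can simplify a large zero-sum game by pretending that the opponent
has only a small portfolio of strategies. Drabent, Kub\'i\v{c}ek and Lis\'y
showed that it is NP-hard to decide whether some portfolio of a given size has
exploitability below $\frac{1}{2n}$, where $n$ is the number of the opponent's
actions. We give a short, complete proof by reduction from Dominating Set. In
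our game, the value is exactly $\frac{1}{2n}$ and every off-diagonal payoff is
smaller than the value. As a result, the player always answers a pure portfolio
by mixing over the very same actions. This proves the theorem for pure
portfolios under every equilibrium selection, and the same game proves it for
mixed portfolios under pessimistic selection.
\end{abstract}

\section{Introduction}

A common way to handle a large game is to allow the opponent only a few
strategies, called a portfolio, and to solve the smaller game that results. The
price is that the computed strategy may be exploited by an opponent who ignores
the restriction. \citet{dkl} made this price precise, and their main result
(Theorem~5 in their paper) is that minimizing it is NP-hard.

A portfolio affects exploitability only indirectly. It belongs to one player,
but it is judged by the strategy that the other player adopts against it, and
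that strategy need not be unique. Can a reduction avoid this complication? We
show that it can.

\begin{enumerate}
\item \textbf{We give a direct reduction.} Both players choose a vertex of a
graph. Every optimal strategy against a pure portfolio $K$ has support exactly
$K$, and the exploitability is below $\frac{1}{2n}$ exactly when $K$ is a
dominating set.
\item \textbf{We cover mixed portfolios with the same game.} The only added
ingredient is a textbook fact about linear programs.
\item \textbf{We delimit the theorem.} The original statement does not name an
equilibrium selection. As a complement to the main proof, we settle the
remaining combinations of portfolio type and selection defined by \citet{dkl}.
One of them is trivial and the others are NP-hard.
\end{enumerate}

\section{Related Work}

The only earlier proof we know is the sketch of \citet{dkl}. It reduces from Set
Cover, borrowing the game that \citet{gz} built for equilibria of small support
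and exchanging the two players. That game has actions for sets, actions for
elements and a fallback action. The sketch considers portfolios made of sets,
which are pure, and it does not discuss which equilibrium of the restricted game
is played. Our game needs no auxiliary action, its value can be read off the row
sums, and one inequality handles covers, non-covers and all selections together.

The idea that a good guarantee forces the support of a strategy to be a cover
comes from \citet{gz}. It also appears in \citet[Appendix~B]{bbp}, who reduce
from Exact Cover by 3-Sets. Optimal strategies of bounded support are studied
further by \citet{mccarthy} and \citet{afiouni}. In these problems a player
chooses her own support. The step we add is to make the opponent's portfolio
dictate it.

Two other ingredients are borrowed. Fact~\ref{fact:support} below goes back to
\citet{ss}, and \citet{dkl} already apply it to mixed portfolios in their
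Theorem~12, a lower bound on exploitability. Filling the diagonal of an
adjacency matrix to equalize the row sums is the standard way to obtain a
symmetric random walk on a graph \citep[see][]{bdx}.

\section{Preliminaries}

A \textbf{two-player zero-sum game} is given by a rational matrix $U$ with $n$
columns. Player~1 picks a distribution $x$ over the rows, player~2 picks a
distribution $y$ over the columns, and player~2 pays $x^TUy$ to player~1. The
\textbf{support} of $x$ is $\supp(x)=\{i : x_i>0\}$, and its \textbf{guarantee}
is $g(x)=\min_j (x^TU)_j$. The \textbf{value} of the game is $u^*=\max_x g(x)$.
By the minimax theorem, the Nash equilibria are exactly the pairs of
\textbf{optimal} (maximin and minimax) strategies. We write $[n]=\{1,\dots,n\}$.

\begin{fact}[\citealp{ss}]\label{fact:support}
In a zero-sum game with $k$ columns, player~1 has an optimal strategy whose
support has size at most $k$.
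\end{fact}

Indeed, add a constant to the payoff matrix $R$ to make it positive, and minimize
$\sum_i z_i$ subject to $R^Tz-s=\mathbf{1}$ and $z,s\ge 0$. Any minimizer $z$,
normalized to sum to $1$, is an optimal strategy. There are $k$ equations, so a
basic optimal solution has at most $k$ nonzero entries. For rational $R$, linear
programming finds one in polynomial time.

A set $K$ of vertices of a simple graph is \textbf{dominating} if every vertex
lies in $K$ or has a neighbor in $K$. Given a graph on $[n]$ and $1\le k<n$, it
is NP-complete to decide whether there is a dominating set of size at most $k$
\citep[problem GT2]{gj}. Supersets of dominating sets are dominating, so we may
equally ask for size exactly $k$.

\section{Portfolios}

We use the definitions of \citet{dkl}, in matrix notation.

\begin{dfn}
A \emph{(mixed) portfolio} of size $k$ is a set $P$ of $k$ mixed strategies of
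player~2. It is \emph{pure} if it is a set of columns. The \emph{restricted game}
$G(P)$ has the same rows as $U$ and one column $Uy$ for each $y\in P$.
\end{dfn}

\begin{dfn}
An \emph{equilibrium selection} picks an equilibrium of $G(P)$. If $x$ is the
strategy of player~1 in that equilibrium, the \emph{exploitability} of $P$ is
$ex(P)=u^*-g(x)$, where $u^*$ and $g$ refer to the full game. A portfolio is
\emph{optimal} if it minimizes exploitability among portfolios of its size and
type.
\end{dfn}

The \emph{pessimistic} selection, which is the worst-case measure adopted by
\citet{dkl}, picks an optimal strategy $x$ of $G(P)$ with the smallest $g(x)$.
The \emph{optimistic} selection picks one with the largest. They also consider
the equilibrium of maximum entropy (\emph{Maxent}) and the equilibrium returned
by Regret Matching+ (\emph{RM+}), which we start from the uniform strategy as
usual.

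\section{The Hardness of Portfolio Selection}

We first prove the theorem and then comment on the role of the selection.

\subsection{Computational Complexity}

\begin{thm}\label{thm:main}
Given a zero-sum game in which player~2 has $n$ actions, and a size $k<n$, it is
NP-hard to decide whether some portfolio of size $k$ has exploitability below
$\frac{1}{2n}$. It is also NP-hard to find an optimal portfolio of size $k$. Both
claims hold, with payoffs in $[0,1]$,
\begin{enumerate}
\item[(a)] for pure portfolios under every equilibrium selection, and
\item[(b)] for mixed portfolios under the pessimistic selection.
\end{enumerate}
\end{thm}

\begin{proof}
Given a graph on $[n]$ and $k<n$, keep the same $k$ and define the $n\times n$
game
\[
U_{ij}=\begin{cases}
\frac12-\frac{\deg(i)}{4n} & \text{if } i=j,\\[2pt]
\frac{1}{4n} & \text{if $i$ and $j$ are adjacent},\\[2pt]
0 & \text{otherwise.}
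\end{cases}
\]
Every row and every column sums to $\frac12$. Hence either player can fix the
payoff at $\frac{1}{2n}$ by playing uniformly, and $u^*=\frac{1}{2n}$. The
entries are nonnegative, and $U_{ij}>0$ exactly when $i$ and $j$ are equal or
adjacent. So, for every strategy $x$,
\begin{equation}\label{eq:dom}
u^*-g(x)<\tfrac{1}{2n}
\iff g(x)>0
\iff \supp(x)\text{ is dominating.}
\end{equation}

\emph{Pure portfolios.} Let $K\subseteq[n]$ be a pure portfolio and let $(x,y)$
be any equilibrium of $G(K)$, with payoff $v$. Player~1 could play uniformly, so
$v\ge\frac{1}{2n}$. Thus \emph{every off-diagonal entry of $U$ is smaller than
$v$}. A row $i\notin K$ meets only off-diagonal entries against $y$, so it earns
less than $v$, and $x_i=0$. A column $j\in K$ must pay at least $v$ against $x$,
which off-diagonal entries alone cannot do, so $x_j>0$. Therefore $\supp(x)=K$.
By~\eqref{eq:dom}, $ex(K)<\frac{1}{2n}$ if and only if $K$ is dominating,
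whatever the selection. This proves the decision claim in~(a).

\emph{Mixed portfolios.} As just shown, a dominating set of size $k$ is a
portfolio with pessimistic exploitability below $\frac{1}{2n}$. Conversely, let
$P$ be any mixed portfolio of size $k$ with this property. By~\eqref{eq:dom},
every optimal strategy of player~1 in $G(P)$ has a dominating support. By
Fact~\ref{fact:support}, one of these supports has size at most $k$. This proves
the decision claim in~(b).

\emph{Optimal portfolios.} Given an optimal portfolio $P$, compute an optimal
strategy $x$ of $G(P)$ with $|\supp(x)|\le k$. If the graph has a dominating set
of size $k$, then $ex(P)<\frac{1}{2n}$, and in both cases above $\supp(x)$ is
dominating. If it has none, $\supp(x)$ is too small to be dominating. So testing
$\supp(x)$ decides the instance in polynomial time.
\end{proof}

The last step works for any portfolio that is at least as good as the best pure
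one. It therefore does not depend on whether the minimum over mixed portfolios is
attained, although in these games it is (Appendix~\ref{app:attained}).

\subsection{Other Equilibrium Selections}

The results of this subsection are not used in the proof above. The first shows
that part~(b) cannot be extended to all selections.

\begin{observation}\label{obs:opt}
In every game and for every $1\le k<n$, a mixed portfolio of size $k$ with
optimistic exploitability $0$ exists and can be found in polynomial time.
\end{observation}

\begin{proof}
Compute an equilibrium $(x^*,y^*)$ of the full game and take any portfolio $P$ of
size $k$ that contains $y^*$. Then $(x^*,y^*)$ is also an equilibrium of $G(P)$,
and $g(x^*)=u^*$.
\end{proof}

This leaves mixed portfolios under Maxent and RM+. There, the way ties are broken
is a source of hardness in itself.

\begin{prp}\label{prp:maxent}
For mixed portfolios under the Maxent or RM+ selection, both problems of
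Theorem~\ref{thm:main} are NP-hard already for $k=1$.
\end{prp}

The proof is given in Appendix~\ref{app:maxent}.

\section{Conclusions}

In a square game whose off-diagonal payoffs all lie below the value, a pure
portfolio of player~2 becomes the support of player~1. Choosing a portfolio then
means choosing a support, and writing a graph into the off-diagonal entries turns
this into Dominating Set. Under pessimistic selection, mixing does not help to
reach the threshold, because $k$ strategies cannot force player~1 to use more
than $k$ actions. Like the original theorem, ours concerns a threshold that
shrinks with $n$. We make no claim about thresholds that are a constant fraction
of the payoff range.

\appendix

\section{Existence of Optimal Mixed Portfolios in the Reduction}
\label{app:attained}

Let $U$ be the game from the proof of Theorem~\ref{thm:main}. Let $x^*$ maximize
$g$ over the compact set of strategies with support of size at most $k$. By
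Fact~\ref{fact:support}, every portfolio of size $k$ has pessimistic
exploitability at least $u^*-g(x^*)$. We construct one that meets this bound.

The matrix $U$ is strictly diagonally dominant, hence invertible. Its column sums
all equal $\frac12$, so $U^{-1}$ maps vectors with sum zero to vectors with sum
zero. Put $S=\supp(x^*)$, pick $r\notin S$, and write $e_j$ for the unit vectors.
For small $\delta>0$, the vectors
\[
y^{j,t}=\frac1n\mathbf{1}+\frac{\delta t}{x^*_j}\,U^{-1}(e_j-e_r),
\qquad j\in S,\ t\in[k],
\]
are distinct mixed strategies, and
$x^TUy^{j,t}=\frac{1}{2n}+\delta t\,(x_j-x_r)/x^*_j$ for every strategy $x$. Let
$P$ consist of $k$ of them, including all those with $t=1$. In $G(P)$, the
strategy $x^*$ secures $\frac{1}{2n}+\delta$. Any $x$ that secures as much has
$x_j\ge x^*_j$ for all $j\in S$, and so equals $x^*$. Hence
$ex(P)=u^*-g(x^*)$.

\section{Proof of Proposition~\ref{prp:maxent}}
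\label{app:maxent}

\begin{proof}
Against a portfolio $\{y\}$, the optimal strategies of player~1 are the
distributions on the set $B(y)$ of best responses to $y$. Both selections pick
the uniform distribution on $B(y)$. For Maxent this is immediate. For RM+, the
rows in $B(y)$ have equal payoffs, hence equal regrets and equal probabilities in
every iteration.

We reduce from Exact Cover by 3-Sets \citep[problem SP2]{gj}, the NP-complete
problem of deciding whether $q$ of the given triples $S_1,\dots,S_m$ cover a
given set of $3q$ elements. By adding three new elements and the triple they
form, we may assume that $q\ge2$ and that some element $a_0$ lies in only one
triple.

The rows are the triples. As in \citet{bbp}, each element has a column, which
here pays $1$ to the triples containing it and $0$ to the others. In addition,
each triple has a column that pays $1$ to that triple and $\frac12$ to the
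others. Duplicate columns until $n\ge q(q+1)$.

The uniform mixture of the $3q$ element columns holds every row to $\frac1q$, and
the uniform distribution on an exact cover guarantees $\frac1q$. So if
$u^*\neq\frac1q$, which linear programming detects, there is no exact cover. We
may thus assume $u^*=\frac1q$.

If $C$ is an exact cover, let $y$ be uniform on the columns of its $q$ triples.
Then $B(y)=C$ and $ex(\{y\})=0$. If there is no exact cover, take any $y$ and let
$x$ be uniform on $B(y)$. Either $B(y)$ leaves an element uncovered and $g(x)=0$,
or $|B(y)|\ge q+1$ and the column of $a_0$ gives $g(x)\le\frac{1}{q+1}$. In both
cases
\[
ex(\{y\})\ge\frac1q-\frac{1}{q+1}\ge\frac1n>\frac{1}{2n}.
\]
This proves the decision claim. Finally, for an optimal portfolio $\{y\}$, the
set $B(y)$ is an exact cover whenever one exists, because by the same bound any
other set gives positive exploitability. So finding an optimal portfolio is
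NP-hard as well.
\end{proof}

\end{document}
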